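# The Memory Cost of Unequal Weights in Linear Quadratic Deep Structured Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear quadratic (LQ) deep structured game, each player observes its own state and a weighted average of all states. With equal weights, two gains describe an equilibrium, which is why policy optimization scales to many players. We ask how much of this survives with unequal weights. We consider stable scalar games coupled through a positive cross term in the cost, with independent Gaussian noises and a sufficiently large control penalty. They are played in steady state with time-invariant linear strategies of bounded cost. For every $n\ge3$ and all positive weights that are not all equal, we prove that in an $\varepsilon$-Nash equilibrium every player needs a controller of order $\Omega(\log(1/\varepsilon))$, and that order $O(\log(1/\varepsilon))$ suffices. In particular, no exact equilibrium in this class has finite order. When the weights and their spread are of order $1/n$, the best Nash gap of order-$m$ controllers is $n^{-\Theta(m+1)}$, uniformly in $m$ and $n$. If all players imitate one strategy, the best gap is of the order of the squared spread of the weights, whatever the memory.

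## I. Introduction

A policy gradient method can only be as accurate as the best policy in its parameter space. For LQ deep structured games with equal weights, a small space suffices. Arabneydi, Aghdam and Malhamé [2] give conditions under which there is an equilibrium that is static and linear in the local state and the weighted average, called the deep state. Roudneshin, Arabneydi and Aghdam [1] build learning algorithms on this fact. One player updates two gains and the others copy them, so the number of parameters does not depend on the number $n$ of players. They also note that for weights $\beta^i/n$, the infinite-population solution is an $\varepsilon(n)$-equilibrium with $\varepsilon(n)\to0$. It is natural to ask whether individual gains, or a few internal controller states, could restore an exact solution. For an open set of scalar games within the cost-coupled family simulated in [1], we show that they cannot, and we determine the order of the memory needed for a given accuracy.

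The obstruction is the infinite regress of forecasts described by Townsend [3]. Makarov and Rytchkov [4], Huo and Takayama [5], and Chahrour and Jurado [6] prove that exact equilibria of certain economies with endogenous signals have no finite state representation. Such statements are qualitative and leave open how large an approximate equilibrium must be. In the other direction, Nimark [7] truncates the hierarchy of expectations, and Sang and Maheshwari [8] bound the loss from truncating histories in partially observable Markov games. For zero-sum LQ games, Guan, Shames and Summers [9] observe numerically that the Hankel singular values of iterated best responses decay quickly, and they give upper bounds on approximation errors. We know of no earlier quantitative lower bound on the controller order of approximate equilibria in these LQ models.

Several of our tools are borrowed. Constructing an equilibrium as a fixed point of impulse responses is an established method; see Babichenko [10] for finitely many strategic players. Mixtures of autoregressions go back to Granger [11], and their spectral factors to Okabe's work on reflection positivity [12]. We also use polynomials of the second kind [13] and Laguerre-type filters [14]. The main new step is an inequality that links the orthogonal polynomials of three players (Lemma 6).

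Section II states the problem. Section III proves the bounds, Section IV gives examples, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

We write $z$ for the delay operator. Let $\mathcal W$ be the Banach algebra of real series $f=\sum_{k\in\mathbb Z}f_kz^k$ with $\|f\|_1=\sum|f_k|<\infty$, and let $\mathcal W_+$ consist of the causal ones ($f_k=0$ for $k<0$). We put $f^*(z)=f(1/z)$ and $\|f\|_2^2=\sum f_k^2$. The part of $f$ with exponents at least $k$ is $[f]_{\ge k}$. For a random variable or a stationary process, $\|\cdot\|$ is the root mean square.

There are $n\ge2$ players, with weights $\alpha_i>0$ that sum to one. The *spread* of the weights is $\delta=\alpha_{\max}-\alpha_{\min}$. States and actions are scalar, and
$$x^i_{t+1}=Ax^i_t+u^i_t+w^i_{t+1},\qquad \bar x_t=\sum_j\alpha_jx^j_t,\qquad t\in\mathbb Z, \tag{1}$$
where the $w^i_t$ are independent standard Gaussians. Player $i$ observes $y^i_t=(x^i_t,\bar x_t)^\top$, which is the deep state sharing structure of [1], and pays
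$$c^i_t=(y^i_t)^\top\mathbf Q\,y^i_t+R(u^i_t)^2,\qquad \mathbf Q=\begin{bmatrix}Q&S^x\\S^x&\bar Q\end{bmatrix}. \tag{2}$$
As in the simulations of [1], the players are coupled only through the state cost. The input coefficient has been absorbed into $R$.

**Assumption 1.** We have $0<A<1$, $\mathbf Q\succ0$ and $S^x>0$. The discount factor is $\gamma\in(0,1)$.

A *linear strategy* is a recursion
$$D(z)u^i=N(z)x^i+\bar N(z)\bar x,\qquad D,N,\bar N\in\mathcal W_+,\quad D(0)=1. \tag{3}$$
It has *memory $m$* if $D,N,\bar N$ are polynomials of degree at most $m$. By the Cayley–Hamilton theorem, this covers every time-invariant linear controller with $m$ internal states. The policies of [1] have memory zero.

A profile $g$ of linear strategies is *stable* if the $2n\times2n$ matrix of the equations (1) and (3) is invertible over $\mathcal W_+$. It then has a stationary solution that is a causal filter of the noise, and we evaluate $g$ on this solution. The cost-to-go is
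$$J^i=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tc^i_t .$$
Let $\mathcal F^i_t$ be generated by $y^i_s$ and $u^i_{s-1}$ for $s\le t$.

From time $0$ on, a player may deviate to any actions with $\mathbb E\sum_{t\ge0}\gamma^t(u^i_t)^2<\infty$ that are measurable functions of its observations and past actions. Deviations need not be linear, and the other players keep their recursions. The *Nash gap* $\operatorname{gap}(g)$ is the supremum of the resulting decrease in $J^i$, over all players and deviations.

When nobody acts, each cost is at most $J_0=(Q+2S^x+\bar Q)/(1-A^2)$. Fix any $\bar J>J_0$. A profile is *admissible* if it is linear and stable and $J^i\le\bar J$ for all $i$. No bound is placed on its coefficients.

**Assumption 2.** We have $R\ge R_0$, where $R_0$ is sufficiently large in terms of $(A,\gamma,\mathbf Q,\bar J)$.

**Problem 1.** Find the least memory $m(\varepsilon)$ with which an admissible profile can have Nash gap at most $\varepsilon$.

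### A. Main challenges and contributions

There are two difficulties. First, a lower bound must cover all approximate equilibria, and changing a profile changes what each player can infer from the deep state. Lemma 3 shows that every admissible approximate equilibrium is nevertheless close to one reference equilibrium. Second, we have no closed form for that equilibrium, and knowing that it has infinite order would give no rate. We represent its filters by positive measures and bound the orthogonal polynomials of these measures at every degree. For $n\ge3$, the outcome is
$$\alpha_{\min}^8\Big(\frac{c\,\alpha_{\min}^3\delta}{R^3}\Big)^{4m+4}\le\ \inf\operatorname{gap}(g)\ \le\Big(\frac{C\delta}{R}\Big)^{2m+2},$$
where the infimum is over admissible profiles of memory $m$. No convergence result of [1] is used.

## III. Main Results

Assumptions 1 and 2 hold throughout, and $\kappa=1/R$. The positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $(A,\gamma,\mathbf Q,\bar J)$. They do not depend on $n$, the weights, $m$ or $R$. We enlarge $R_0$ finitely many times.

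### A. The reference equilibrium

Consider the profiles $u^i=K_ix^i+L_i\bar x$ with $\theta_i=(K_i,L_i)\in\mathcal W_+^2$ and
$$\|\theta\|:=\max_i\big(\|K_i\|_1+\|L_i\|_1\big)\le\rho .$$
Here $\rho\in(0,1)$ is a small constant that depends only on $A$. Put
$$\Gamma=\frac1{1-Az},\qquad G_i=\frac1{1-z(A+K_i)},\qquad V_i=1-z\sum_{j\ne i}\alpha_jL_jG_j .$$
Since $x^j=G_j(w^j+zL_j\bar x)$, we have $V_i\bar x-\alpha_ix^i=\sum_{j\ne i}\alpha_jG_jw^j$.

To whiten this signal, let $\sigma_i^2=\sum_{j\ne i}\alpha_j^2$ and $\omega_{ij}=\alpha_j^2/\sigma_i^2$. Define, by power series in $\mathcal W$,
$$X_j=\log\frac{G_j}\Gamma+\Big(\log\frac{G_j}\Gamma\Big)^*,\qquad Y_i=\log\sum_{j\ne i}\omega_{ij}e^{X_j},\qquad \Phi_i=\Gamma\exp\big([Y_i]_{\ge1}\big).$$
If $\tau_i$ is the exponential of the constant term of $Y_i$, then
$$\sum_{j\ne i}\omega_{ij}G_jG_j^*=\tau_i\Phi_i\Phi_i^*,\qquad \Phi_i(0)=1,\qquad c\le\tau_i\le C. \tag{4}$$
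Hence $e^i=\Phi_i^{-1}\sum_{j\ne i}\alpha_jG_jw^j$ is white noise of variance $\tau_i\sigma_i^2$, independent of $w^i$, and
$$\mathbf H_iy^i=\begin{bmatrix}w^i\\e^i\end{bmatrix},\qquad \mathbf H_i=\begin{bmatrix}1/G_i&-zL_i\\-\alpha_i/\Phi_i&V_i/\Phi_i\end{bmatrix}. \tag{5}$$
Finally, define the rows
$$F_i(z)=\gamma z\,\Gamma(\gamma z)\Big(1,\frac{\alpha_i}{V_i(\gamma z)}\Big)\mathbf Q,\qquad \mathcal T_i(\theta)=-\kappa\,[F_i^*\mathbf H_i^{-1}]_{\ge0}\,\mathbf H_i .$$

**Lemma 1 (Reference equilibrium).** *The map $\mathcal T$ has a fixed point $\theta^\circ$ with $\|\theta^\circ\|\le C\kappa$. Every $\theta$ with $\|\theta\|\le\rho$ is stable and satisfies*
$$\operatorname{gap}(\theta)\le CR\,\|\theta-\theta^\circ\|^2. \tag{6}$$
*Profiles with $\|\theta\|=O(\kappa)$ are admissible.*

*Proof.* See Appendix A. ∎

From now on, $K_i,L_i,G_i,\Phi_i,e^i$ and the other objects above refer to $\theta^\circ$. Its processes are $u^{\circ i}$ and $y^{\circ i}$. Define $\Psi_i$ by $1/\Phi_i=1-z\Psi_i$, and put $\ell_i=A+K_i(0)$ and $\psi_i=\Psi_i(0)$.

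**Lemma 2 (Dependence on the weights).** *For all $i,j$, in the norm $\|\cdot\|_1$,*
$$\theta_i^\circ-\theta_j^\circ=-\frac{\kappa\gamma A}{1-\gamma A^2}(\alpha_i-\alpha_j)(S^x,\bar Q)+O(\kappa^2\delta). \tag{7}$$
*If $\delta>0$, some player $h$ has $\ell_h-\psi_h\ge c\kappa\delta\alpha_{\max}$.*

*Proof.* See Appendix B. ∎

For a profile $g$ driven by the same noise, let $\operatorname{dist}(g)=\max_i\|u^i-u^{\circ i}\|$. Since $x^j-x^{\circ j}=z\Gamma(u^j-u^{\circ j})$, we also have $\|y^i-y^{\circ i}\|\le C\operatorname{dist}(g)$.

**Lemma 3 (Error bound).** *Every admissible profile satisfies $\operatorname{dist}(g)^2\le C\kappa\operatorname{gap}(g)$.*

*Proof.* See Appendix C. ∎

### B. The lower bound

Let $\mathsf Sf=(f-f(0))/z$ on $\mathcal W_+$. For $b\in\mathcal W_+$ we have $b(\mathsf S)f=[b^*f]_{\ge0}$.

**Lemma 4 (Equilibrium equations).** *There are $b_i\in\mathcal W_+$, with $\|b_i\|_1\le C\kappa$ and $b_i\ge c\kappa$ on $[0,1]$, such that*
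$$K_i=\ell_i-A+\alpha_i[b_i^*\Psi_i]_{\ge1}, \tag{8}$$
$$L_i=-b_i(\mathsf S)\Lambda_i,\qquad \Lambda_i:=\Psi_i+\sum_{j\ne i}\alpha_jL_jG_j/\Phi_i. \tag{9}$$

*Proof.* Write the part of $F_i^*\mathbf H_i^{-1}$ with negative exponents as $z^{-1}(p^*,r^*)$, where $p,r\in\mathcal W_+$. The fixed-point equation becomes
$$\theta_i^\circ=-\kappa F_i^*+\kappa z^{-1}(p^*,r^*)\mathbf H_i .$$
Apply $[\cdot]_{\ge0}$, which removes $F_i^*$, and use $V_i/\Phi_i=1-z\Lambda_i$. This gives
$$(1+\kappa p(\mathsf S))K_i=-\kappa Ap(0)+\kappa\alpha_ir(\mathsf S)\Psi_i,\qquad (1+\kappa p(\mathsf S))L_i=-\kappa r(\mathsf S)\Lambda_i .$$
Functions of $\mathsf S$ map constants to constants, so (8) and (9) hold with $b_i=\kappa r/(1+\kappa p)$. At $\theta=0$, direct multiplication gives
$$r(z)=\frac{\gamma(S^x+\alpha_i\bar Q)}{(1-\gamma A^2)(1-\gamma Az)} .$$
By the uniform bounds in Appendix A, at $\theta^\circ$ the series $r$ differs from this by $O(\kappa)$, and $\|p\|_1\le C$. The bounds on $b_i$ follow because $S^x>0$. ∎

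For a measure $\mu$ and a polynomial $P$, write
$$\langle\mu\rangle(z)=\int\frac{d\mu(s)}{1-sz},\qquad \partial_\mu P(\lambda)=\int\frac{P(\lambda)-P(s)}{\lambda-s}\,d\mu(s),\qquad \|P\|_\mu^2=\int P^2d\mu .$$
Let $\varpi=\max_{i,j}|\ell_i-\ell_j|$. By (7), $\varpi\le C\kappa\delta$. Since $\ell_1=A+O(\kappa)$, the interval $I=[\ell_1-2\varpi,\ell_1+2\varpi]$ lies in $(0,1)$.

**Lemma 5 (Mixture representation).** *There are probability measures $\mu_i,\phi_i$ on $I$, with means $\ell_i,\psi_i$, and nonnegative measures $\nu_i,\eta_i$ on $I$, such that*
$$G_i=\langle\mu_i\rangle,\quad \Phi_i=\langle\phi_i\rangle,\quad A+K_i=\ell_i+z\langle\nu_i\rangle,\quad \Psi_i=\psi_i+z\langle\eta_i\rangle. \tag{10}$$
*With $\beta=c\kappa\alpha_{\min}\le1$ and $\omega=c\,\alpha_{\min}^2/\alpha_{\max}\le1$, they satisfy*
$$\beta\eta_i\le\nu_i\le\eta_i/4,\qquad \phi_i\ge\omega\mu_j\quad(j\ne i). \tag{11}$$
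*For every polynomial $P$,*
$$\operatorname{Var}_{\mu_i}P=\|\partial_{\mu_i}P\|_{\nu_i}^2,\qquad \operatorname{Var}_{\phi_i}P=\|\partial_{\phi_i}P\|_{\eta_i}^2. \tag{12}$$

*Proof.* See Appendix D. ∎

Let $\Delta_k(\mu)$ be the infimum of $\|P\|_\mu^2$ over monic polynomials of degree $k$. The next lemma bounds these numbers from below. The idea is that player $i$ is affected by player $j$ along two routes, directly and through $h$. The two routes give different monic polynomials, and subtracting them lowers the degree by exactly one.

**Lemma 6 (Three-player inequality).** *If $n\ge3$ and $\delta>0$, then for every player $i$ and every $m\ge0$,*
$$\Delta_m(\nu_i)\ge c\kappa\alpha_{\min}^3\,\big(c\kappa^2\alpha_{\min}^3\delta\big)^{2m+2}.$$

*Proof.* Let $k\ge1$. For a probability measure $\mu$, the map $\partial_\mu$ kills constants and sends the monic polynomials of degree $k$ onto those of degree $k-1$. Hence (11) and (12) give, for every $i$,
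$$\Delta_k(\mu_i)=\Delta_{k-1}(\nu_i)\ge\beta\Delta_{k-1}(\eta_i)=\beta\Delta_k(\phi_i). \tag{13}$$

Take $h$ from Lemma 2 and put $d=\ell_h-\psi_h$. Let $i,j$ be distinct players other than $h$. Given $P=s^k+ps^{k-1}+\cdots$, define $\hat P=s^k+\hat ps^{k-1}+\cdots$ by
$$\partial_{\phi_h}\hat P=\partial_{\mu_h}P,\qquad \int\hat P\,d\phi_h=\int P\,d\mu_h .$$
Then $\hat p+\psi_h=p+\ell_h$. For $k\ge2$ this is the coefficient of $\lambda^{k-2}$ in the first equation, and for $k=1$ it is the second equation. Thus $\hat P-P$ has degree $k-1$ and leading coefficient $d$.

By (11) and (12),
$$\|\hat P\|_{\phi_h}^2=\Big(\int P\,d\mu_h\Big)^2+\|\partial_{\mu_h}P\|_{\eta_h}^2\le\frac{\|P\|_{\mu_h}^2}{\beta}\le\frac{\|P\|_{\phi_i}^2}{\beta\omega}.$$
Both $\phi_h$ and $\phi_i$ dominate $\omega\mu_j$. Therefore
$$d\,\Delta_{k-1}(\mu_j)^{1/2}\le\|\hat P-P\|_{\mu_j}\le\frac{\|\hat P\|_{\phi_h}+\|P\|_{\phi_i}}{\sqrt\omega}\le\frac{2\|P\|_{\phi_i}}{\omega\sqrt\beta}.$$
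Take the infimum over $P$ and apply (13):
$$\Delta_k(\mu_i)\ge\vartheta^2\Delta_{k-1}(\mu_j),\qquad \vartheta:=d\omega\beta/2\ge c\kappa^2\alpha_{\min}^3\delta .$$
The roles of $i$ and $j$ can be exchanged, and $\Delta_0=1$ for a probability measure. By induction, $\Delta_k(\mu_i)\ge\vartheta^{2k}$ for all $i\ne h$. For player $h$, (11) and (13) then give $\Delta_k(\mu_h)\ge\beta\omega\vartheta^{2k}$. To finish, take $k=m+1$ and note that $\beta\omega\ge c\kappa\alpha_{\min}^3$. ∎

**Theorem 1 (Memory lower bound).** *Let Assumptions 1 and 2 hold, and let $n\ge3$. If at least one player in an admissible profile $g$ has memory $m$, then*
$$\operatorname{gap}(g)\ge\alpha_{\min}^8\Big(\frac{c\,\alpha_{\min}^3\delta}{R^3}\Big)^{4m+4}.$$

*Proof.* We may assume $\delta>0$. Let $i$ be that player, and rescale (3) so that $\|D\|_1+\|N\|_1+\|\bar N\|_1=1$. Put $f=(DK_i-N,\;DL_i-\bar N)$. Substituting the equilibrium processes into (3) gives $\|fy^{\circ i}\|\le C\operatorname{dist}(g)$. On the other hand, by (5),
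$$\|fy^{\circ i}\|\ge c\sigma_i\|f\mathbf H_i^{-1}\|_2\ge c\alpha_{\min}\|f\|_2 .$$
Hence
$$\chi:=\|DK_i-N\|_2+\|DL_i-\bar N\|_2\le C\operatorname{dist}(g)/\alpha_{\min}. \tag{14}$$

We claim that $\chi\ge4^{-m-3}\Delta_m(\nu_i)$. Since $N$ and $\bar N$ have degree at most $m$, we have $\|N\|_1+\|\bar N\|_1\le\|D\|_1+\sqrt{m+1}\,\chi$. If $\|D\|_1<1/4$, it follows that $\chi\ge1/(2\sqrt{m+1})$. The claim then holds because $\Delta_m(\nu_i)=\Delta_{m+1}(\mu_i)\le1$.

Otherwise, put $P(s)=s^mD(1/s)$, so that $1/4\le\|P\|_1\le1$. By (10), for $l\ge0$ the coefficient of $z^{m+1+l}$ in $DK_i-N$ is $\int s^lP\,d\nu_i$. The Cauchy–Schwarz inequality gives $\|P\|_{\nu_i}^2\le\|P\|_2\,\chi\le\chi$.

Expand $P=\sum_{k\le m}a_kP_k$ in the monic orthogonal polynomials of $\nu_i$, which exist by Lemma 6. Their zeros lie in $[0,1]$, so $\|P_k\|_1\le2^k$. Also $a_k^2\Delta_k(\nu_i)\le\chi$, and multiplication by $s$ shows that $\Delta_k(\nu_i)$ is nonincreasing in $k$. Thus
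$$\tfrac14\le\|P\|_1\le2^{m+1}\big(\chi/\Delta_m(\nu_i)\big)^{1/2},$$
which proves the claim.

Lemma 3, (14) and Lemma 6 now give
$$\operatorname{gap}(g)\ge c\kappa^{-1}\alpha_{\min}^2\chi^2\ge c\kappa\,16^{-m}\alpha_{\min}^8\big(c\kappa^2\alpha_{\min}^3\delta\big)^{4m+4}.$$
Since $\kappa\le1$, the theorem follows after decreasing $c$. ∎

**Remark 1.** The bound also applies at late stages of a game that starts at time $1$, as in [1]. Take an admissible profile in which all memories are finite, and a square-integrable initial condition independent of the later noise. The only deviation used in Appendix C changes one action by a linear function of the past. That function can be approximated on a finite window, and all second moments converge to their stationary values. So the lower limit, as $t_0\to\infty$, of the gap at stage $t_0$ (with costs discounted from $t_0$) obeys Theorem 1.

### C. The upper bound and the limit of imitation

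**Theorem 2 (Memory upper bound).** *Let Assumptions 1 and 2 hold. For every $n\ge2$ and $m\ge0$, there is an admissible profile $g$ in which every player has memory $m$ and*
$$\operatorname{gap}(g)\le(C\delta/R)^{2m+2}\le(\delta/2)^{2m+2}.$$

*Proof.* Take $\varrho>0$ with $8\varpi\le\varrho\le C\kappa$, and put $\zeta=\varrho z/(1-\ell_1z)$. Then $\|\zeta\|_1\le C\varrho\le1/2$. Let $\mathcal A\subset\mathcal W_+$ be the Banach algebra of series $\sum_{k\ge0}a_k\zeta^k$, with norm $\sum|a_k|$. For $s\in I$,
$$1-sz=(1-\ell_1z)\Big(1-\frac{s-\ell_1}\varrho\,\zeta\Big),\qquad \frac{|s-\ell_1|}\varrho\le\frac14 .$$
By (10), both $(1-\ell_1z)G_j$ and $(1-\ell_1z)\Phi_i$ are within $1/3$ of $1$ in $\mathcal A$. Hence $\|G_j/\Phi_i\|_{\mathcal A}\le2$.

By (12) with $P(s)=s$, the masses of $\nu_i$ and $\eta_i$ are at most $(\varrho/4)^2$. So $z\langle\nu_i\rangle$ and $z\langle\eta_i\rangle$ have norm at most $\varrho$ in $\mathcal A$. This gives $\|K_i\|_{\mathcal A}\le C\kappa$ and $\|\Psi_i\|_{\mathcal A}\le C$.

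Next, $\mathsf S1=0$ and $\mathsf S\zeta^k=\ell_1\zeta^k+\varrho\zeta^{k-1}$ for $k\ge1$, so $\mathsf S$ has norm at most one on $\mathcal A$. Viewed as an affine equation for $(L_1,\dots,L_n)$, (9) is therefore a contraction on both $\mathcal A^n$ and $\mathcal W_+^n$. The two solutions coincide, and $\|L_i\|_{\mathcal A}\le C\kappa$.

Truncate each $K_i$ and $L_i$ after the term $\zeta^m$. The resulting profile $\theta$ has memory $m$, with $D=(1-\ell_1z)^m$. It is admissible by Lemma 1, and
$$\|\theta-\theta^\circ\|\le C\kappa(C\varrho)^{m+1}. \tag{15}$$
If $\delta>0$, take $\varrho=C\kappa\delta$ and apply (6). If $\delta=0$, take $m=0$ and let $\varrho\to0$ in (15). This shows that $\theta^\circ$ itself has memory zero. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $n\ge3$.*

1. *An admissible Nash equilibrium in which some player has finite memory exists if and only if all weights are equal.*
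2. *For a fixed game with unequal weights, $m(\varepsilon)=\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*
3. *Fix $R$ and $M>1$, and suppose that $1/M\le n\alpha_i\le M$ for all $i$ and $n\delta\ge1/M$. Then the infimum of the gap over admissible profiles of memory $m$ is $n^{-\Theta(m+1)}$, and*
$$m(\varepsilon)+1=\Theta\Big(1+\frac{\log(1/\varepsilon)}{\log n}\Big).$$
*These estimates are uniform in $n$, in such weights, in $m\ge0$ and in $\varepsilon\in(0,1)$.*

*Proof.* Combine Theorems 1 and 2. For the last item, use $\alpha_{\min},\delta\ge1/(Mn)$ and $\delta/2\le\min\{1/2,M/n\}$. ∎

The learner–imitator scheme of [1] gives all players the same strategy. Under this constraint, memory cannot improve the order of the gap.

**Theorem 3 (Imitation).** *Let Assumptions 1 and 2 hold, and let $n\ge2$. Every admissible profile in which all players use the same strategy has gap at least $c\delta^2/R$. Some such profile has memory zero and gap at most $C\delta^2/R$.*

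*Proof.* Let $i$ have the largest weight and $j\neq i$ the smallest. Consider
$$\mathcal N=\mathbb E[u^i_0w^i_0]-\mathbb E[u^j_0w^j_0]-\frac\delta{\alpha_i}\,\mathbb E[u^j_0w^i_0].$$
If the instantaneous gains of these two players on their own state and the deep state are $(k_i,l_i)$ and $(k_j,l_j)$, then $\mathcal N=k_i-k_j+\alpha_i(l_i-l_j)$. This vanishes for a common strategy, while at $\theta^\circ$ it is at most $-c\kappa\delta$ by (7). The two values differ by at most $3\operatorname{dist}(g)$, so Lemma 3 gives the lower bound.

For the upper bound, let everyone use the constant gains $\theta_1^\circ(0)$. By (7) and (15), this profile is within $C\kappa\delta$ of $\theta^\circ$. Now apply Lemma 1. ∎

## IV. Examples

The following examples are analytical, and Assumptions 1 and 2 hold in each.

**Example 1.** Take three players with weights $\frac13(1-\delta,\,1-\delta,\,1+2\delta)$, where $0\le\delta\le1/2$, and fix $R$. At $\delta=0$, two gains give an exact equilibrium. For $\delta>0$, the best admissible gap with memory $m$ lies between $(c'\delta)^{4m+4}$ and $(\delta/2)^{2m+2}$, where $c'>0$ is independent of $\delta$ and $m$. For small $\delta$, the two exponents differ by a factor of two.

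**Example 2.** Let $n\ge4$ be even. Give half of the players weight $1/(2n)$ and the rest weight $3/(2n)$, and fix $R$. These are vanishing weights in the sense of [1]. The best admissible common strategy has gap $\Theta(n^{-2})$. Individual strategies of memory $m$ achieve gap at most $(2n)^{-2m-2}$. Any fixed inverse power of $n$ is therefore attainable with a number of parameters per player that does not depend on $n$. A gap of $e^{-n}$, however, requires memory $\Theta(n/\log n)$.

**Example 3.** The condition $n\ge3$ cannot be dropped. For $n=2$ we have $\Phi_1=G_2$ and $\Phi_2=G_1$, so (11) gives $\nu_1\le\nu_2/4\le\nu_1/16$. Both measures vanish, and the $K_i$ and $\Psi_i$ are constants. The contraction (9) then preserves constants, so the equilibrium has memory zero for all weights. This agrees with the fact that each of two players can recover the other's state from the deep state.

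## V. Conclusions

For the scalar games studied here, with at least three players and admissible strategies, the exact finite parametrization used in [1] is available only at equal weights. With unequal weights, the necessary and sufficient memory is logarithmic in the inverse of the Nash gap. The lower bound concerns the strategies themselves, so it applies to any model-based or model-free algorithm that outputs an admissible profile. Our proofs use a large control penalty and a positive cross term, and they do not cover nonlinear or time-varying profiles. Removing these restrictions, and finding the exact constant in the exponent, remain open.

## References

[1] M. Roudneshin, J. Arabneydi and A. G. Aghdam, "Reinforcement learning in nonzero-sum linear quadratic deep structured games: Global convergence of policy optimization," *IEEE Conference on Decision and Control*, 2020, arXiv:2011.14391.

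[2] J. Arabneydi, A. G. Aghdam and R. P. Malhamé, "Explicit sequential equilibria in LQ deep structured games and weighted mean-field games," arXiv:1912.03931.

[3] R. M. Townsend, "Forecasting the forecasts of others," *Journal of Political Economy* 91, 1983.

[4] I. Makarov and O. Rytchkov, "Forecasting the forecasts of others: Implications for asset pricing," *Journal of Economic Theory* 147, 2012.

[5] Z. Huo and N. Takayama, "Rational expectations models with higher-order beliefs," *Review of Economic Studies*, accepted 2024.

[6] R. Chahrour and K. Jurado, "Revisiting the forecasts of others," working paper, 2024.

[7] K. Nimark, "Dynamic higher order expectations," working paper.

[8] L. Sang and C. Maheshwari, "Nash approximation gap in truncated infinite-horizon partially observable Markov games," arXiv:2604.05131.

[9] Y. Guan, I. Shames and T. H. Summers, "Best response convergence for zero-sum stochastic dynamic games with partial and asymmetric information," arXiv:2501.06181.

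[10] S. Babichenko, "Forecasting and manipulating the forecasts of others," arXiv:2603.12140.

[11] C. W. J. Granger, "Long memory relationships and the aggregation of dynamic models," *Journal of Econometrics* 14, 1980.

[12] Y. Okabe, "On the theory of discrete KMO-Langevin equations with reflection positivity (I)," *Hokkaido Mathematical Journal* 16, 1987.

[13] N. I. Akhiezer, *The Classical Moment Problem*, Oliver & Boyd, 1965.

[14] B. Wahlberg, "System identification using Laguerre models," *IEEE Transactions on Automatic Control* 36, 1991.

## Appendix A: Proof of Lemma 1

*Uniform bounds.* Stability follows from a Neumann series once $\rho\|\Gamma\|_1<1$. Let $\Xi_i=(K_i,L_i,V_i,\Phi_i)$. The sums over players in $V_i$ and $Y_i$ have nonnegative coefficients of total at most one. Hence, for small $\rho$, the map $\theta\mapsto\Xi_i$ is Lipschitz uniformly in $n$ and the weights. At $\theta=0$,
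$$\Xi_i=\Xi_0:=(0,0,1,\Gamma),\qquad \mathbf H_i^{-1}=\Gamma\begin{bmatrix}1&0\\\alpha_i&1\end{bmatrix}.$$
So, for small $\rho$, the series $G_i,V_i,\Phi_i,\mathbf H_i$ and their inverses are causal and uniformly bounded.

We can write $\mathcal T_i(\theta)=\kappa\mathcal M(\alpha_i,\Xi_i)$ for a single map $\mathcal M$ that does not depend on $i$, $n$ or $R$. It is composed of products, inverses and bounded linear maps. It therefore has bounded first and second derivatives for $\alpha_i\in[0,1]$ and $\Xi_i$ in a fixed ball around $\Xi_0$.

Thus $\mathcal T$ is bounded by $C\kappa$ and is $C\kappa$-Lipschitz, and the contraction theorem gives $\theta^\circ$. If $\|\theta\|=O(\kappa)$, then $u^i$ and $x^i-\Gamma w^i$ have norm $O(\kappa)$. Hence $J^i\le J_0+O(\kappa)\le\bar J$.

*The gap.* Let player $i$ deviate, and let $v_t$ be its new action minus its nominal action. Then $y^i$ changes by $z\Gamma(1,\alpha_i/V_i)^\top v$. At time $t$ this change depends only on $v_0,\dots,v_{t-1}$. By induction, $v_t$ is measurable with respect to the nominal $\mathcal F^i_t$.

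Expand the cost and drop the nonnegative quadratic term in the change of $y^i$. The change of $J^i$ is then at least
$$(1-\gamma)R\sum_{t\ge0}\gamma^t\,\mathbb E\big[2v_t(u^i+\kappa F_i^*y^i)_t+v_t^2\big].$$
By (5), $\mathcal F^i_t$ is generated by the independent Gaussians $w^i_s,e^i_s$ with $s\le t$. Therefore
$$\mathbb E\big[(u^i+\kappa F_i^*y^i)_t\mid\mathcal F^i_t\big]=\big((\theta_i-\mathcal T_i(\theta))y^i\big)_t .$$
Completing the square gives $\operatorname{gap}(\theta)\le CR\|\theta-\mathcal T(\theta)\|^2\le CR\|\theta-\theta^\circ\|^2$. ∎

## Appendix B: Proof of Lemma 2

Let $a=\max_{i,j}\|\theta_i^\circ-\theta_j^\circ\|_1$. Then $X_i-X_j=O(a)$. Expanding the exponentials around the weighted mean of the $X_j$ gives
$$Y_i=\sum_{j\ne i}\omega_{ij}X_j+O(a^2). \tag{16}$$
Hence $\Phi_i-\Phi_j=O(a)$. Also,
$$V_i-V_j=z(\alpha_iL_iG_i-\alpha_jL_jG_j)=O(\kappa\delta+a).$$
The equation $\theta_i^\circ=\kappa\mathcal M(\alpha_i,\Xi_i)$ now gives $a\le C\kappa(\delta+a)$, so $a\le C\kappa\delta$.

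We thus have $\Xi_i-\Xi_j=O(\kappa\delta)$ and $\Xi_i-\Xi_0=O(\kappa)$. The derivative bounds on $\mathcal M$ yield
$$\theta_i^\circ-\theta_j^\circ=\kappa\big(\mathcal M(\alpha_i,\Xi_0)-\mathcal M(\alpha_j,\Xi_0)\big)+O(\kappa^2\delta).$$
At $\theta=0$, the forecast of $y^i_{t+k}$ is $A^ky^i_t$. Hence $\mathcal M(\alpha,\Xi_0)=-\sum_{k\ge1}\gamma^kA^{2k-1}(1,\alpha)\mathbf Q$, which proves (7).

Now let $\delta>0$. Let $h$ maximize $\ell_h$, and let $j_+$ have the largest weight. Comparing $j_+$ with a lightest player in (7) gives $\ell_h-\ell_{j_+}\ge c\kappa\delta$. In particular, $h\ne j_+$. The coefficients of $z$ in $X_j$ and $Y_h$ are $\ell_j-A$ and $\psi_h-A$. So (16) gives
$$\ell_h-\psi_h=\sum_{j\ne h}\omega_{hj}(\ell_h-\ell_j)+O(\kappa^2\delta^2)\ge c\kappa\delta\,\omega_{hj_+}-C\kappa^2\delta^2 .$$
Since $\sigma_h^2\le\alpha_{\max}$, we have $\omega_{hj_+}\ge\alpha_{\max}\ge\delta$. The second claim follows. ∎

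## Appendix C: Proof of Lemma 3

Fix a player $i$. Write $d=\operatorname{dist}(g)$, and let $\Pi$ be conditional expectation given $\mathcal F^i_0$ under $g$.

*Step 1: a one-step deviation.* Put $q_t=(u^i_t,\sqrt\kappa\,\mathbf Q^{1/2}y^i_t)\in\mathbb R^3$, so that $c^i_t=R|q_t|^2$. For $k\ge1$, the response of $q_k$ to $w^i_1$ is $h_k=\mathbb E[q_kw^i_1]$. By stationarity and Bessel's inequality,
$$\sum_{k\ge1}|h_k|^2\le\|q\|^2\le\kappa\bar J\le1 .$$
Let $Z=\sum_{k\ge1}\gamma^kh_k^\top q_k$.

Suppose the player adds an $\mathcal F^i_0$-measurable $v$ to its action at time $0$, and then continues its recursion with the unperturbed $u^i_0$ in memory. From time $1$ on, this has the same effect as adding $v$ to $w^i_1$. The change in $J^i$ is thus at most
$$(1-\gamma)R\,\mathbb E\big[2v(u^i_0+Z)+2v^2\big].$$
Choosing $v=-(u^i_0+\Pi Z)/2$ gives
$$\|u^i_0+\Pi Z\|^2\le C\kappa\operatorname{gap}(g). \tag{17}$$

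Define $q^\circ,h_k^\circ,Z^\circ$ in the same way at $\theta^\circ$, where the gap is zero. There, (17) says that the forecast of $Z^\circ$ is $-u_0^{\circ i}$. Moreover, $q^\circ$ is a filter of $(w^i,e^i)$ with $\|\cdot\|_1$-norm $O(\sqrt\kappa)$, and $|h_k^\circ|=O(\sqrt\kappa)$. Hence
$$Z^\circ=-u_0^{\circ i}+\sum_{k\ge1}(a_k'w^i_k+a_ke^i_k),\qquad \sum_k|a_k|\le C\kappa. \tag{18}$$
Both $\|q-q^\circ\|$ and $|h_k-h_k^\circ|$ are $O(d)$, so $\|Z-Z^\circ\|\le C\sqrt\kappa\,d$.

*Step 2: the equilibrium innovations remain almost unpredictable under $g$.* We show that
$$\|\Pi e^i_k\|\le Cd\qquad(k\ge1). \tag{19}$$
Let $\mathcal L_t$ be the closed linear span of $x^i_s,\bar x_s,u^i_s$ for $s\le t$, under $g$. By (1) and (3), it is spanned by $\mathcal L_{t-1}$, $w^i_t$ and $\bar x_t$. The last of these contains fresh noise of the other players. The intersection of all the $\mathcal L_t$ is zero by causality.

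The Wold decomposition therefore gives a unit white noise $\xi$ such that $\{w^i_s,\xi_s:s\le t\}$ is an orthonormal basis of $\mathcal L_t$. Thus $\xi=\tilde Ew^{-i}$, where $w^{-i}$ collects the other players' noises and $\tilde E$ is a causal row with $|\tilde E|=1$ almost everywhere on the unit circle. Similarly, $e^i=\varsigma Ew^{-i}$, where
$$\varsigma=\sqrt{\tau_i}\,\sigma_i,\qquad E_j=\frac{\alpha_jG_j}{\varsigma\Phi_i},\qquad |E|=1 .$$

Apply the second row of $\mathbf H_i$ to the observations under $g$. At time $t$, the result lies in $\mathcal L_t$ and is within $Cd$ of $e^i_t$. Dropping its $w^i$ component can only reduce this distance. Hence there is a causal square-summable $\varphi$ such that the function $r=|E-\varphi\tilde E|$ has $L^2$ norm at most $Cd/\varsigma$ on the circle.

The column $l$ with entries $l_j=\varsigma\alpha_j\Phi_i/(\sigma_i^2G_j)$ is causal, and it satisfies $|l|\le C$ and $El=1$. So $f=\tilde El$ is causal and, pointwise on the circle,
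$$|f|\le C,\qquad |\varphi f-1|\le Cr,\qquad \big||\varphi|-1\big|\le r .$$
These bounds imply $|\varphi^*-f|\le Cr$. Where $r\le1/2$, use $\varphi^*-f=(|\varphi|^2-\varphi f)/\varphi$. Elsewhere, use $|\varphi|+|f|\le1+r+C\le Cr$.

Since $f$ has no negative exponents, it follows that $\|\varphi-\varphi(0)\|_2\le Cd/\varsigma$. Therefore $\|e^i_k-\varsigma\varphi(0)\xi_k\|\le Cd$. All variables are jointly Gaussian, so $\Pi\xi_k=0$ for $k\ge1$. This proves (19).

*Step 3: conclusion.* Since $\Pi w^i_k=0$ for $k\ge1$, (18) gives
$$u^i_0-u_0^{\circ i}=(u^i_0+\Pi Z)-\Pi(Z-Z^\circ)-(u_0^{\circ i}-\Pi u_0^{\circ i})-\sum_{k\ge1}a_k\Pi e^i_k .$$
The variable $(\theta_i^\circ y^i)_0$ is $\mathcal F^i_0$-measurable. So the third term has norm at most $\|\theta_i^\circ(y^{\circ i}-y^i)\|\le C\kappa d$. Combining the estimates and maximizing over $i$ gives
$$d\le C\sqrt{\kappa\operatorname{gap}(g)}+C\sqrt\kappa\,d .$$
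For small $\kappa$, the last term can be absorbed into the left side. ∎

## Appendix D: Proof of Lemma 5

*Finitely supported measures.* Write $\hat\mu(\lambda)=\int(\lambda-s)^{-1}d\mu(s)$. Let $\mu$ be a probability measure with $k$ atoms and mean $\ell$. Then $\hat\mu$ has $k-1$ simple zeros, which interlace the atoms, and partial fractions give
$$1/\hat\mu=\lambda-\ell-\hat\nu,\qquad\text{equivalently}\qquad 1/\langle\mu\rangle=1-\ell z-z^2\langle\nu\rangle. \tag{20}$$
Here $\nu$ has mass $-1/\hat\mu'(\lambda)>0$ at each zero $\lambda$. Conversely, every real $\ell$ and every finitely supported $\nu\ge0$ arise in this way, because $\lambda-\ell-\hat\nu$ increases from $-\infty$ to $\infty$ on each real interval cut out by its poles.

For the zeros $\lambda$ of $\hat\mu$, the functions $s\mapsto(\lambda-s)^{-1}$ have mean zero under $\mu$. They are mutually orthogonal, by partial fractions, and their squared norms are $1/\nu(\{\lambda\})$. They therefore form a basis of the mean-zero functions in $L^2(\mu)$. The inner product of a polynomial $P$ with such a function is $-\partial_\mu P(\lambda)$. Parseval's identity gives
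$$\operatorname{Var}_\mu P=\|\partial_\mu P\|_\nu^2. \tag{21}$$

*An iteration that preserves positivity.* Freeze $\ell_i$ and $b_i$ at their equilibrium values. The series $\Psi_i$ depends only on $(K_j)_j$, so the right side of (8) defines a contraction on $\{\max_j\|K_j\|_1\le\rho\}$. Its fixed point is the equilibrium family $(K_j)_j$. Iterate it from $K_j=\ell_j-A$. We claim that at every step $G_j=\langle\mu_j\rangle$ for a finitely supported probability measure $\mu_j$ on $I$. At the start, $\mu_j$ is the point mass at $\ell_j$.

Assume the claim at one step. The coefficient of $z^k$ in $G_jG_j^*$ is $\int s^{|k|}G_j(s)\,d\mu_j(s)$. Hence the left side of (4) has the form
$$\sum_{l=1}^p\frac{a_l}{s_l+s_l^{-1}-z-z^{-1}},\qquad a_l>0,\quad s_1<\dots<s_p\ \text{ in } I .$$
As a function of $z+z^{-1}$, this has one zero between each pair of consecutive poles. A factor in (4) that is invertible in $\mathcal W_+$ and equals one at zero is unique, so
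$$\Phi_i=\frac{\prod_{l<p}(1-s_l'z)}{\prod_{l\le p}(1-s_lz)},\qquad s_l<s_l'<s_{l+1}.$$
Interlacing makes the partial fraction coefficients positive. Thus $\Phi_i=\langle\phi_i\rangle$ for a probability measure $\phi_i$ on $I$. By (20), $\Psi_i=\psi+z\langle\eta_i\rangle$, where $\psi\in I$ and $\eta_i\ge0$ is supported in $I$.

By (8), the next iterate is
$$A+K_i=\ell_i+z\langle\nu_i\rangle,\qquad d\nu_i(s)=\alpha_ib_i(s)\,d\eta_i(s).$$
Lemma 4 gives $\beta\eta_i\le\nu_i\le\eta_i/4$. By the converse to (20), the next $G_i$ comes from a probability measure whose atoms are the zeros of $\lambda-\ell_i-\hat\nu_i(\lambda)$.

These zeros lie in $I$. Indeed, for $\lambda>\ell_1+2\varpi$ we have $\hat\phi_i(\lambda)>0$, so $\hat\eta_i(\lambda)<\lambda-\psi<2(\lambda-\ell_1)$. Therefore
$$\hat\nu_i(\lambda)<(\lambda-\ell_1)/2<\lambda-\ell_i .$$
The argument to the left of $I$ is symmetric. This completes the induction.

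*Passing to the limit.* The iterates converge in $\mathcal W_+$. Hence all moments of the four measures converge, and the measures converge weakly on the compact interval $I$. This proves (10), the values of the means and the first part of (11). Identity (12) is the limit of (21).

Finally, a measure on $I$ is determined by its moments, so comparing coefficients in (4) gives
$$\tau_i\Phi_i(s)\,d\phi_i(s)=\sum_{j\ne i}\omega_{ij}G_j(s)\,d\mu_j(s).$$
On $I$ we have $G_j\ge1$ and $0<\tau_i\Phi_i\le C$. Since $\omega_{ij}\ge\alpha_{\min}^2/\alpha_{\max}$, the second part of (11) follows. ∎
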